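# The Strong Sequential Core of Risk-Averse Dynamic Linear Programming Games: Non-Emptiness and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Toriello and Uhan (2017) described the strong sequential core of a dynamic linear programming game with coherent risk measures by a system of inequalities, and gave separate sufficient conditions for it to be empty and to be non-empty. We close the gap between these conditions. For a given joint plan, we prove a necessary and sufficient balancedness condition, valid whenever each player can continue alone or the risk measures are polyhedral. When each player can continue alone, we also show that a plan is supported by dual prices exactly when its strong sequential core is non-empty in every replica of the game. For polyhedral risk measures, deciding non-emptiness is coNP-complete when the plan is given and $\Sigma_2^p$-complete when it must be chosen. With any fixed number $n\ge2$ of players, these problems are polynomial and NP-complete, respectively. The $\Sigma_2^p$-hardness holds even for newsvendor games with three scenarios and a common risk measure arbitrarily close to an expectation.

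**Keywords:** cooperative game, risk measure, balancedness, computational complexity

## 1 Introduction

Firms that pool inventory or capacity must keep their agreement attractive for as long as it lasts. A division of costs that everyone accepts before demand is known can look poor to some firms afterwards, and they may then leave with the stock they own. Risk aversion sharpens this conflict: the firms would like to insure one another, but a group can avoid its insurance payments by leaving.

Toriello and Uhan (2017) modeled this situation as a *dynamic linear programming game*, in which players follow a joint plan on a scenario tree and evaluate their payments with nested coherent risk measures. An allocation is in the *strong sequential core* if it pays for the plan at every node and no coalition ever gains by leaving. Their main theorem describes this set by a system of inequalities. From it they deduce that the set is empty if the players have no belief in common at some node, and non-empty if a particular allocation built from dual prices happens to minimize total risk.

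Neither condition is necessary. For instance, a game with a common risk measure never meets the first and can easily fail the second. In this paper we determine what happens between the two conditions, and how hard it is to find out.

### 1.1 Previous Related Work

For static games, Bondareva (1963) and Shapley (1967) characterized non-emptiness of the core by balancedness. Owen (1975) showed that dual prices give core allocations in linear production games. He and Samet and Zemel (1984) also studied the convergence of the core to these allocations under replication, in the spirit of Debreu and Scarf (1963). Although the core of a linear production game is never empty, testing whether it contains a given allocation is coNP-complete (Fang et al. 2002), and the membership test is also hard in newsvendor games (Chen and Zhang 2009). Greco et al. (2011) studied the complexity of non-emptiness for compactly represented static games, and we borrow their use of small infeasibility certificates.

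The strong sequential core was studied by Predtetchinski et al. (2002) and Kranich et al. (2005). Xu and Veinott (2013) proved that it is non-empty in stochastic programming games with risk-neutral players. For two-period games with exogenous uncertainty, Habis and Herings (2011) described the *weak* sequential core in terms of ex post cores, and Németh and Pintér (2017) gave a balancedness condition for its non-emptiness. Ryzák and Černý (2024) treated risk-averse newsvendors with a static core based on stochastic dominance.

The role of a common worst-case distribution in efficient risk sharing is well known (e.g. Heath and Ku 2004). Ferris and Philpott (2022) studied it on scenario trees when risk can be traded, and Tam et al. (2026) constructed dynamic Pareto optima recursively, without coalitional constraints.

The closest work is that of Toriello and Uhan (2017), whose results we cite by their numbers in the July 2016 version. We know of no earlier necessary and sufficient non-emptiness condition or complexity classification for their model.

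### 1.2 Our Contributions

Our results are the following.

1. Suppose that each player can continue alone, or that the risk measures are polyhedral. The strong sequential core for a plan is then non-empty if and only if the plan is optimal from every node and satisfies a family of one-period balancedness inequalities (Theorem 6). For a plan that is optimal from every node, the largest violations of these inequalities are subsidies that restore cooperation. We bound these subsidies, with the best possible constant when the risk measure is common (Corollary 7).

2. We enlarge the dual-based construction of Toriello and Uhan (2017, Theorem 10) and remove its Assumption 8. The enlarged condition can be tested in polynomial time for polyhedral risk measures. When each player can continue alone, it is also *necessary* for non-emptiness in all replicas of the game (Theorem 8). It can hold when the earlier construction fails for every primal and dual solution (Example 10).

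3. For polyhedral risk measures, we classify the complexity of non-emptiness, with the plan given or free and the number of players fixed or not (Theorem 12). The general problem is $\Sigma_2^p$-complete, even for newsvendor games with three scenarios (Theorem 13).

Section 2 sets up the model. Section 3 proves the characterization, and Section 4 treats dual solutions. We specialize to newsvendor games in Section 5 and use them in Section 6 to settle the complexity. Section 7 concludes.

## 2 Preliminaries

### 2.1 Scenario Trees and Risk Measures

Let $\mathcal T$ be a finite tree with root $1$. Node $t$ has parent $a(t)$, children $\mathcal D_t$ and subtree $\mathcal T_t$, and is *internal* if $\mathcal D_t\neq\varnothing$. The players are $N=\{1,\dots,n\}$, and a *coalition* is a non-empty subset of $N$.

At each internal node $t$, player $i$ has a *risk set* $\mathcal Q_i^t$, a closed convex set of probability vectors on $\mathcal D_t$. Put $\mathcal Q_U^t:=\bigcap_{i\in U}\mathcal Q_i^t$. We assume $\mathcal Q_N^t\ne\varnothing$, since otherwise the strong sequential core is empty (Toriello and Uhan 2017, Corollary 7). Define
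$$\rho_U^t(X):=\max_{q\in\mathcal Q_U^t}q\cdot X,\qquad \phi_U^t(X):=X^t+\rho_U^t\big([\phi_U^\tau(X)]_{\tau\in\mathcal D_t}\big),$$
with $\rho_U^t:=0$ at leaves, and write $i$ for $\{i\}$ in subscripts. At node $t$, player $i$ evaluates a stream of costs $X$ by $\phi_i^t(X)$.

If $q^*\in\mathcal Q_N^t$ attains $\rho_N^t(\sum_iX_i)$, then
$$\sum_{i\in N}\rho_i^t(X_i)\ \ge\ \sum_{i\in N}q^*\cdot X_i\ =\ \rho_N^t\Big(\sum_{i\in N}X_i\Big),\tag{1}$$
with equality if and only if $q^*$ attains $\rho_i^t(X_i)$ for every $i$.

Let $\Pi_U^r$ be the set of $\pi\in\mathbb R_{\ge0}^{\mathcal T_r}$ such that $\pi^r=1$ and $(\pi^\tau)_{\tau\in\mathcal D_t}\in\pi^t\mathcal Q_U^t$ at each internal $t\in\mathcal T_r$. This set is non-empty, compact and convex, and it equals $\bigcap_{i\in U}\Pi_i^r$. Backward induction gives $\phi_U^r(X)=\max_{\pi\in\Pi_U^r}\pi\cdot X$.

**Notation.** For $y\in\mathbb R^N$ we write $y(U):=\sum_{i\in U}y_i$. For $z\in\mathbb R^{N\times\mathcal T}$ we write $z^t:=(z_i^t)_{i\in N}$ and $z_i^{\mathcal D_t}:=(z_i^\tau)_{\tau\in\mathcal D_t}$.

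### 2.2 Dynamic Linear Programming Games

Given incoming states $s_i^{a(r)}$, a *plan for $U$ from $r$* consists of action vectors $x_i^t\ge0$ and state vectors $s_i^t\ge0$, for $i\in U$ and $t\in\mathcal T_r$, such that
$$\sum_{i\in U}\big(A_i^tx_i^t+B_i^ts_i^{a(t)}-C_i^ts_i^t\big)=\sum_{i\in U}d_i^t\qquad\text{for }t\in\mathcal T_r.$$
Its cost at $t$ is $\kappa^t:=\sum_{i\in U}(c_i^tx_i^t+h_i^ts_i^t)$. An allocation $\xi$ *covers* the plan if $\xi^t(U)\ge\kappa^t$ for all $t\in\mathcal T_r$. Without qualification, a *plan* is a plan for $N$ from the root, with the initial states that are part of the game's data.

Fix a plan $(\hat x,\hat s)$ with costs $\hat\kappa$. Let $f^r(U)$ be the infimum of $\sum_{i\in U}\phi_i^r(\xi_i)$ over all $\xi$ that cover some plan for $U$ from $r$ with incoming states $\hat s_i^{a(r)}$. It equals $+\infty$ if there is no such plan. An allocation $\chi\in\mathbb R^{N\times\mathcal T}$ is in the *strong sequential core* for $(\hat x,\hat s)$ if it covers this plan and there are no $r$, $U$ and $\xi$ as above with $\phi_i^r(\xi_i)<\phi_i^r(\chi_i)$ for all $i\in U$.

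**Theorem 1** (Toriello and Uhan 2017, Theorem 2)**.** *An allocation $\chi$ is in the strong sequential core for $(\hat x,\hat s)$ if and only if*
$$\chi^t(N)\ge\hat\kappa^t\qquad\text{for }t\in\mathcal T,\tag{2a}$$
$$\sum_{i\in U}\phi_i^t(\chi_i)\le f^t(U)\qquad\text{for }t\in\mathcal T,\ \varnothing\ne U\subseteq N.\tag{2b}$$

The infima need not be finite or attained for this to hold, because a coalition that can lower its total risk at $t$ can share the gain through transfers at $t$. We call $\chi$ *stable* if it satisfies (2b).

### 2.3 Duality

We use a condensed form of the dual program of Toriello and Uhan. Let $\Lambda_U^r$ be the set of pairs $(\lambda,\pi)$ with $\pi\in\Pi_U^r$ and
$$\lambda^tA_i^t\le\pi^tc_i^t,\qquad\sum_{\tau\in\mathcal D_t}\lambda^\tau B_i^\tau-\lambda^tC_i^t\le\pi^th_i^t\qquad\text{for }i\in U,\ t\in\mathcal T_r.\tag{3}$$
This set does not depend on the plan, and $\Lambda_N^r\subseteq\Lambda_U^r$. The value of player $i$'s position at prices $\lambda$ is
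$$\beta_i^r(\lambda):=\sum_{t\in\mathcal T_r}\lambda^td_i^t-\lambda^rB_i^r\hat s_i^{a(r)}.$$

Below we use the minimax theorem in the following form: the supremum and infimum of a bilinear function over two non-empty convex sets can be interchanged if one of the sets is compact (Sion 1958).

**Lemma 2.** *If $U$ has a plan from $r$ with incoming states $\hat s_i^{a(r)}$ and costs $\kappa$, then $f^r(U)\le\phi_U^r(\kappa)$. If $U$ has such a plan or $\Lambda_U^r\ne\varnothing$, then*
$$f^r(U)=\sup\Big\{\sum_{i\in U}\beta_i^r(\lambda):(\lambda,\pi)\in\Lambda_U^r\Big\},\tag{4}$$
*and the supremum is attained when it is finite.*

*Proof.* Suppose $U$ has a plan. By the minimax theorem,
$$f^r(U)=\max_{\pi_i\in\Pi_i^r,\ i\in U}\ \inf_{x,s,\xi}\ \sum_{i\in U}\pi_i\cdot\xi_i.$$
Transfers between players are unrestricted, so the infimum is $-\infty$ unless all the $\pi_i$ coincide. Hence $f^r(U)=\max_{\pi\in\Pi_U^r}\inf_{x,s}\pi\cdot\kappa$. This gives the first claim. Linear programming duality applied to the inner problem gives (4) and attainment.

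If $U$ has no plan and $(\lambda,\pi)\in\Lambda_U^r$, the inner linear program for this $\pi$ is infeasible and has a feasible dual. The dual is then unbounded, and both sides of (4) are $+\infty$. □

When $f^t(N)$ is finite, define the *core* and the *Owen set* at $t$ by
$$\mathcal C^t:=\{y\in\mathbb R^N:y(N)=f^t(N),\ y(U)\le f^t(U)\text{ for all coalitions }U\},$$
$$\mathcal O^t:=\{\beta^t(\lambda):(\lambda,\pi)\text{ attains (4) for }N\text{ at }t\}.$$
As in Owen (1975), Lemma 2 and the inclusion $\Lambda_N^t\subseteq\Lambda_U^t$ give
$$\varnothing\ne\mathcal O^t\subseteq\mathcal C^t.\tag{5}$$

## 3 Non-Emptiness of the Strong Sequential Core

We describe an allocation $\chi$ by its *risk values* $z_i^t:=\phi_i^t(\chi_i)$. This change of variables is a bijection of $\mathbb R^{N\times\mathcal T}$, with inverse
$$\chi_i^t=z_i^t-\rho_i^t(z_i^{\mathcal D_t}).\tag{6}$$
Define the *gap* of $z$ at node $r$ as
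$$G^r(z):=\sum_{i\in N}\rho_i^r(z_i^{\mathcal D_r})-\rho_N^r\Big(\sum_{i\in N}z_i^{\mathcal D_r}\Big).$$
The gap is non-negative by (1), vanishes at leaves, and depends only on the values at the children of $r$. A zero gap is the one-period form of the risk alignment in Toriello and Uhan (2017, Corollary 6). We call the plan *sequentially optimal* if $\phi_N^t(\hat\kappa)=f^t(N)$ for every $t\in\mathcal T$.

**Proposition 3.** *An allocation $\chi$ with risk values $z$ is in the strong sequential core if and only if*

(a) *the plan is sequentially optimal,*

(b) *$z^t\in\mathcal C^t$ for all $t\in\mathcal T$, and*

(c) *$G^t(z)=0$ for all $t\in\mathcal T$.*

*If* (a) *and* (b) *hold, then $\chi$ is stable and $\hat\kappa^t-\chi^t(N)=G^t(z)$ for all $t$.*

*Proof.* Put $V^t:=\phi_N^t(\hat\kappa)$. Under (a) and (b), condition (2b) holds and $z^t(N)=V^t$ for all $t$. By (6),
$$\chi^t(N)=\hat\kappa^t+\rho_N^t(V^{\mathcal D_t})-\sum_i\rho_i^t(z_i^{\mathcal D_t})=\hat\kappa^t-G^t(z).$$
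This proves the last statement, and with Theorem 1 it proves sufficiency.

Conversely, suppose (2a) and (2b) hold. By (2a), (6) and (1),
$$z^t(N)\ge\hat\kappa^t+\rho_N^t\big([z^\tau(N)]_{\tau\in\mathcal D_t}\big).$$
Since $\rho_N^t$ is monotone, backward induction gives $z^t(N)\ge V^t$. Lemma 2 and (2b) give $V^t\ge f^t(N)\ge z^t(N)$. The three quantities are therefore equal, which yields (a) and (b). Finally, $G^t(z)=\hat\kappa^t-\chi^t(N)\le0$ yields (c). □

Because every non-root node has one parent, the conditions in (c) involve disjoint blocks of $z$. In these coordinates the strong sequential core is thus a Cartesian product, with one factor for each internal node and the additional factor $\mathcal C^1$. We next determine when each factor is non-empty.

**Assumption 4.** Either (a) each player can continue alone, meaning that $f^t(\{i\})<\infty$ for all $i$ and $t$, or (b) all risk sets are polytopes.

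**Definition 5.** A *weighting* at an internal node $r$ consists of beliefs $q_i\in\mathcal Q_i^r$ for $i\in N$, numbers $\theta^\tau$ for $\tau\in\mathcal D_r$, and weights $w_U^\tau\ge0$ on the coalitions with $f^\tau(U)<\infty$, such that
$$q_i^\tau+\sum_{U\ni i}w_U^\tau=\theta^\tau\qquad\text{for }i\in N,\ \tau\in\mathcal D_r.$$

**Theorem 6.** *Under Assumption 4, the strong sequential core for a plan is non-empty if and only if the plan is sequentially optimal and every weighting at every internal node $r$ satisfies*
$$\sum_{\tau\in\mathcal D_r}\Big[\theta^\tau f^\tau(N)-\sum_Uw_U^\tau f^\tau(U)\Big]\le\rho_N^r\big([f^\tau(N)]_{\tau\in\mathcal D_r}\big).\tag{7}$$
*Moreover, for a sequentially optimal plan, the maximum over weightings of the left side of* (7) *minus the right side equals*
$$\Delta^r:=\min\{G^r(z):z^\tau\in\mathcal C^\tau\text{ for }\tau\in\mathcal D_r\},$$
*and both extrema are attained.*

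*Proof.* By Proposition 3, we may assume that the plan is sequentially optimal. Every $\mathcal C^t$ is then a non-empty polyhedron by (5). On $\mathcal Z:=\prod_{\tau\in\mathcal D_r}\mathcal C^\tau$, the term subtracted in $G^r$ is constant and equals the right side of (7).

Under Assumption 4(a), $\mathcal Z$ is compact, since in each factor the coordinates are bounded above and have a fixed sum. Under Assumption 4(b), minimizing $G^r$ over $\mathcal Z$ is a feasible linear program bounded below by zero. The minimum $\Delta^r$ is therefore attained in both cases. By Proposition 3 and the product structure, the strong sequential core is non-empty if and only if $\Delta^r=0$ at every internal node.

The minimax theorem gives
$$\min_{z\in\mathcal Z}\sum_i\rho_i^r(z_i^{\mathcal D_r})=\max_{q_i\in\mathcal Q_i^r,\ i\in N}\ \sum_{\tau\in\mathcal D_r}\ \inf_{y\in\mathcal C^\tau}\sum_iq_i^\tau y_i.$$
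Attach a multiplier $\theta^\tau$ to the equation defining $\mathcal C^\tau$ and multipliers $w_U^\tau\ge0$ to its finite inequalities. By linear programming duality,
$$\inf_{y\in\mathcal C^\tau}\sum_iq_i^\tau y_i=\sup\Big\{\theta^\tau f^\tau(N)-\sum_Uw_U^\tau f^\tau(U):\ \theta^\tau-\sum_{U\ni i}w_U^\tau=q_i^\tau\text{ for }i\in N\Big\}.$$
For maximizing beliefs, these values are finite and hence attained. This proves the formula for $\Delta^r$. Since $\Delta^r\ge0$, it vanishes exactly when (7) holds for all weightings. □

If all players hold the same belief in a weighting, the weights cover every player equally, and (7) follows from the Bondareva–Shapley inequalities of the games $f^\tau$. Those inequalities hold by (5), which explains why risk-neutral players with a common belief can always cooperate on a sequentially optimal plan. Risk aversion adds the weightings in which beliefs differ, and the theorem shows that these are the only further obstruction.

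The number $\Delta^r$ also measures how far cooperation is from being possible. Write $\|q'-q\|:=\max_I\sum_{\tau\in I}(q'^\tau-q^\tau)$ for total variation distance, where $I$ ranges over sets of children. Let $R(\mathcal Q):=\min_{q\in\mathcal Q}\max_{q'\in\mathcal Q}\|q'-q\|$ be the radius of a risk set.

**Corollary 7.** *Suppose Assumption 4 holds and the plan is sequentially optimal.*

(a) *Some stable allocation pays the exact cost at each leaf and falls short by $\Delta^r$ at each internal node $r$. No stable allocation whose total risk is $f^t(N)$ at every $t$ has a smaller shortfall at any node.*

(b) *Choose any $z^\tau\in\mathcal C^\tau$ for $\tau\in\mathcal D_r$, and let $\omega_i:=\max_\tau z_i^\tau-\min_\tau z_i^\tau$. Then*
$$\Delta^r\le\min_{q\in\mathcal Q_N^r}\sum_{i\in N}\omega_i\max_{q'\in\mathcal Q_i^r}\|q'-q\|.$$

(c) *For a common risk set $\mathcal Q$, this bound reads $\Delta^r\le R(\mathcal Q)\sum_i\omega_i$. For every $\mathcal Q$, the constant $R(\mathcal Q)$ is the best possible one that is independent of the game.*

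*Proof.* Part (a) follows from Proposition 3 by minimizing the gap separately in each block. For (b), every $q\in\mathcal Q_N^r$ satisfies
$$G^r(z)\le\sum_i\max_{q'\in\mathcal Q_i^r}(q'-q)\cdot z_i^{\mathcal D_r}\le\sum_i\omega_i\max_{q'\in\mathcal Q_i^r}\|q'-q\|.$$

For (c), let $\rho$ be the risk measure of $\mathcal Q$, and let $\mathbf 1_I$ be the indicator vector of $I$. With $\mu$ ranging over probability distributions on the sets $I$, the minimax theorem gives
$$R(\mathcal Q)=\min_{q\in\mathcal Q}\max_I\big[\rho(\mathbf 1_I)-q\cdot\mathbf 1_I\big]=\max_\mu\Big[\sum_I\mu_I\rho(\mathbf 1_I)-\rho\Big(\sum_I\mu_I\mathbf 1_I\Big)\Big].$$
Consider a two-period game without states in which demand is met in the second period at unit cost. Then $f^\tau(U)=d^\tau(U)$ and $\mathcal C^\tau=\{d^\tau\}$. If a fraction $\mu_I$ of the players has demand vector $\mathbf 1_I$, then $\omega_i\le1$ for all $i$, and $\Delta^1/n$ equals the last expression in brackets. Rational approximations of an optimal $\mu$ make $\Delta^1/n$ tend to $R(\mathcal Q)$. □

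## 4 Dual Solutions and Replicated Games

Call a plan *price supported* if it is sequentially optimal and there are $z^t\in\mathcal O^t$, for $t\in\mathcal T$, with zero gap at every node.

The allocation of Toriello and Uhan (2017, Theorem 10) is of this kind. Under their hypotheses, the proofs of their Lemmas 5 and 9 show that its risk values lie in the sets $\mathcal O^t$. Their algorithm takes one dual solution and conditions it along the tree wherever it has positive probability. In contrast, we allow an unrelated dual solution at each node.

The *$k$-fold replica* of a game has $k$ copies of each player, each with the original's data, risk sets and initial state. A plan is copied by giving each copy the original's actions and states.

**Theorem 8.**

(a) *If a plan is price supported, then its strong sequential core is non-empty, and the same is true of the copied plan in every replica.*

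(b) *Under Assumption 4(a), if the copied plan has a non-empty strong sequential core in the $k$-fold replica for every $k\ge1$, then the plan is price supported.*

(c) *If the data and the plan are rational and the risk sets are given by rational linear inequalities, one can decide in polynomial time whether the plan is price supported, and if so compute an allocation in its strong sequential core.*

*Proof.* In both (a) and (b) the plan is sequentially optimal, so $\Lambda_N^t\neq\varnothing$ for all $t$. Let
$$\mathcal K^t:=\{\beta^t(\lambda):(\lambda,\pi)\in\Lambda_N^t\},\qquad F^t(m):=\sup_{y\in\mathcal K^t}m\cdot y.$$
A coalition of a replica with $m_i\ge1$ copies of each player $i$ has dual feasible set $\Lambda_N^t$. By Lemma 2, its value is $F^t(m)$. In particular, the grand coalition has value $kf^t(N)$, and the copied plan is sequentially optimal.

(a) Copying $z^t\in\mathcal O^t$ gives an element of the replica's Owen set, and copying multiplies each gap by $k$. The claim follows from (5) and Proposition 3.

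(b) By Proposition 3, the risk values of the allocations in the replica's strong sequential core form a convex set. This set is invariant under permutations of the copies of each player. Averaging over these permutations gives an element that treats copies equally, which we identify with some $z\in\mathbb R^{N\times\mathcal T}$. It has zero gaps in the original game and satisfies
$$z^t(N)=f^t(N),\qquad z_i^t\le f^t(\{i\}),\qquad m\cdot z^t\le F^t(m)\quad\text{for }m\in\{1,\dots,k\}^N.$$
The first two conditions bound $z$ independently of $k$. Pass to an accumulation point as $k\to\infty$. It has zero gaps and satisfies the last inequality for all positive integer vectors $m$, and hence for all positive rational ones.

For $m>0$ we have $F^t(m)\le\sum_im_if^t(\{i\})<\infty$. The convex function $F^t$ is therefore continuous on the open positive orthant, and the inequality extends to that orthant. It is an equality at $m=\mathbf 1$. Thus the convex function $F^t(m)-m\cdot z^t$ has a local minimum of zero at $\mathbf 1$, and so it is non-negative on all of $\mathbb R^N$. By separation, $z^t$ lies in the closure of the convex set $\mathcal K^t$.

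It remains to show that $\mathcal K^t$ is closed. The pairs $(\beta^t(\lambda),\pi)$ with $(\lambda,\pi)$ satisfying (3) form a polyhedron. We obtain $\mathcal K^t$ by restricting $\pi$ to the compact set $\Pi_N^t$ and projecting it out, and these operations preserve closedness. Hence $z^t\in\mathcal K^t$, and $z^t(N)=f^t(N)$ gives $z^t\in\mathcal O^t$.

(c) Both $f^t(N)$ and $\phi_N^t(\hat\kappa)$ are values of linear programs of polynomial size, so we can test sequential optimality. For each node $t$, introduce a separate pair $(\lambda,\pi)\in\Lambda_N^t$, and require $z^t=\beta^t(\lambda)$ and $z^t(N)=f^t(N)$. At each internal node $r$, require
$$\sum_i\rho_i^r(z_i^{\mathcal D_r})\le\rho_N^r\big([f^\tau(N)]_{\tau\in\mathcal D_r}\big).\tag{8}$$
Dualizing the linear program that defines each $\rho_i^r$ turns these requirements into a linear system of polynomial size. Any solution gives an allocation through (6). □

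## 5 Application to Newsvendor Games

We now turn to the newsvendor games of Toriello and Uhan (2017, Section 5), with a positive salvage value. At node 1, retailers buy a product at unit cost $c$, including holding costs, and assign $\sigma_i\ge0$ units to retailer $i$. We call $\sigma$ the *split*. In scenario $\tau\in\mathcal D_1$, retailer $i$ has demand $d_i^\tau\ge0$. Each missing unit costs $b$ and each leftover unit earns $v$, where $0<v<c<b$. All retailers have the same risk set $\mathcal Q$, with risk measure $\rho$.

Put $e^\tau:=d^\tau-\sigma$, $g(y):=\max\{by,vy\}$ and $\underline g(y):=\min\{by,vy\}$. Then $f^\tau(U)=g(e^\tau(U))$. We identify a split with the plan that follows it by the cheapest recourse. This plan is sequentially optimal exactly when $\sigma(N)$ minimizes
$$cy+\rho\big([g(d^\tau(N)-y)]_{\tau\in\mathcal D_1}\big)\quad\text{over }y\ge0.\tag{9}$$
If $e^\tau(N)=0$, the core inequalities for $U$ and $N\setminus U$ show that each $y\in\mathcal C^\tau$ satisfies
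$$\underline g(e^\tau(U))\le y(U)\le g(e^\tau(U)).\tag{10}$$
For the scenarios numbered 2 and 3, write $\bar e:=(e^2+e^3)/2$ and $\delta:=(d^2-d^3)/2$.

**Proposition 9.** *Suppose $\mathcal D_1=\{2,3\}$, $d^2(N)=d^3(N)$, and $\mathcal Q$ is not a singleton. The strong sequential core for $\sigma$ is non-empty if and only if $\sigma(N)=d^2(N)$ and*
$$(b-v)\,|\bar e(U)|\ge(b+v)\,|\delta(U)|\qquad\text{for }U\subseteq N.\tag{11}$$

*Proof.* Total demand is deterministic, so the unique minimizer of (9) is $d^2(N)$. Assume $\sigma(N)=d^2(N)$, so that $f^2(N)=f^3(N)=0$. A point in the relative interior of $\mathcal Q$ attains $\rho(X)$ exactly when $X^2=X^3$. By (1) and Proposition 3, the strong sequential core is non-empty if and only if $\mathcal C^2\cap\mathcal C^3\ne\varnothing$.

Fix $U$, and put $u:=\bar e(U)$ and $\eta:=|\delta(U)|$. If the two cores intersect, (10) gives $\underline g(u+\eta)\le g(u-\eta)$. A direct calculation shows that
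$$g(u-\eta)-\underline g(u+\eta)=(b-v)\max\{|u|,\eta\}-(b+v)\eta.\tag{12}$$
If $\eta>|u|$, the right side is $-2v\eta<0$. Hence $\eta\le|u|$, and (11) follows.

Conversely, assume (11) and let $y:=\frac{2bv}{b+v}\bar e$. Then $y(N)=0$. If $u\ge0$, then $u-\eta\ge\frac{2v}{b+v}u$, so $g(u-\eta)\ge b(u-\eta)\ge y(U)$. If $u<0$, then $u-\eta\ge\frac{2b}{b+v}u$, so $g(u-\eta)\ge v(u-\eta)\ge y(U)$. Since $g$ is increasing and $e^\tau(U)\ge u-\eta$ in both scenarios, $y\in\mathcal C^2\cap\mathcal C^3$. □

For two retailers with demands $(1,0)$ and $(0,1)$, condition (11) fails for every optimal split, which recovers Example 15 of Toriello and Uhan (2017). However, complementary demand does not rule out cooperation in general.

**Example 10** (Beneficial cooperation with complementary demand)**.** Two retailers have demands $(3,1)$ and $(1,3)$. Let $(v,c,b)=(1,5/2,3)$, and let $\mathcal Q$ consist of the distributions that give each scenario probability at least $1/3$. Together the retailers incur risk $10$. Alone, each incurs at least $11/2$, the optimal expected cost under the uniform distribution.

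By (11), the strong sequential core is non-empty exactly for the splits $(0,4)$ and $(4,0)$. For the first, the only common point of the two cores is $(3,-3)=e^2=3e^3$. Since $\mathcal O^\tau=\{pe^\tau:1\le p\le3\}$, this plan is price supported, with scenario prices 1 and 3. The second split requires the same prices in the opposite order.

The algorithm of Toriello and Uhan uses the prices $\lambda^\tau/\pi^\tau$ of a dual optimum at the root. By complementary slackness, their mean under $\pi\in\mathcal Q$ is $c=5/2$. The required prices have mean at most $7/3$. That algorithm therefore fails for every choice of primal and dual optimal solutions.

## 6 Computational Complexity

In this section the tree is listed explicitly, numbers are rational and encoded in binary, and the risk sets are given by linear inequalities. The *given-plan problem* asks whether the strong sequential core for a specified plan is non-empty. The *free-plan problem* asks whether it is non-empty for some plan.

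Our reductions start from positive integers $\alpha_j$, $j\in K$, with total $W:=\alpha(K)$. A *subset sum* is a number $\alpha(J)$ with $J\subseteq K$. Deciding whether a given integer is a subset sum is NP-complete, even when that integer is $W/2$ (Garey and Johnson 1979). We also need the following result, which Caprara et al. (2014) used to classify bilevel knapsack problems.

**Lemma 11** (Eggermont and Woeginger 2013)**.** *Given $\alpha$ and positive integers $L\le M$, it is $\Sigma_2^p$-complete to decide whether some integer in $[L,M]$ is not a subset sum.*

In this problem we may assume that
$$M<W\qquad\text{and}\qquad\alpha_j\ge M-L+1\quad\text{for }j\in K.\tag{13}$$
Indeed, the answer is trivially yes if $M>W$. Otherwise, let $k:=|K|$ and $H:=W+1$. Add $H$ to every $\alpha_j$, append $k$ items of size $H$, and shift the interval by $kH$. A subset sum in the shifted interval must use exactly $k$ items, and every set of original items can be completed to size $k$ with appended ones. The answer is therefore unchanged, and the new instance satisfies (13).

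### 6.1 General Games

**Theorem 12.** *The two problems have the following complexity.*

| | *given plan* | *free plan* |
|---|---|---|
| *any fixed $n\ge2$* | *polynomial* | *NP-complete* |
| *$n$ part of the input* | *coNP-complete* | *$\Sigma_2^p$-complete* |

*All three hardness results hold with two periods, two scenarios, and any fixed common rational risk set that is not a singleton.*

*Proof.* We can check $\mathcal Q_N^t\ne\varnothing$ by linear programming, and answer no if it fails.

*Upper bounds for a given plan.* We test sequential optimality as in Theorem 8(c). If it holds, every $\Lambda_U^t$ is non-empty, and each $f^t(U)$ can be computed in polynomial time from (4). By Proposition 3, it remains to decide, for each internal $r$, whether (8) has a solution with $z^\tau\in\mathcal C^\tau$ for $\tau\in\mathcal D_r$. This is a linear program with fewer than $2^n|\mathcal D_r|$ coalition inequalities, so it can be solved in polynomial time for fixed $n$.

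If this program is infeasible, apply Helly's theorem in $\mathbb R^{N\times\mathcal D_r}$. It shows that at most $n|\mathcal D_r|+1$ coalition inequalities are already inconsistent with (8) and the equations $z^\tau(N)=f^\tau(N)$. Their list certifies emptiness and can be checked in polynomial time. The problem is thus in coNP.

*Upper bounds for a free plan.* Suppose a plan and an allocation with risk values $z$ satisfy (2a) and (2b). We show that there is such a triple $(\hat x,\hat s,z)$ of polynomial encoding length. The constraints on the plan are linear. By (6), condition (2a) consists of the linear inequalities
$$z^t(N)\ge\hat\kappa^t+\sum_iq_i\cdot z_i^{\mathcal D_t},$$
one for each choice of vertices $q_i$ of the risk sets. At leaves, the sum is absent.

Each $\Lambda_U^t$ is a non-empty polyhedron that does not depend on the plan. It is generated by finitely many points and rays of polynomial encoding length. By (4), the condition $z^t(U)\le f^t(U)$ holds if and only if either $z^t(U)\le\sum_{i\in U}\beta_i^t(\lambda)$ for a generating point, or $\sum_{i\in U}\beta_i^t(\lambda)>0$ for a generating ray. Each alternative is a linear inequality in $(\hat s,z)$. For every $t$ and $U$, keep one that our triple satisfies.

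We obtain a feasible system of weak and strict linear inequalities, all of whose solutions satisfy (2a) and (2b). It has polynomially many variables, and each inequality has polynomial encoding length. Such a system has a solution of polynomial encoding length, whatever the number of inequalities (Schrijver 1986, Chapter 10). Strict inequalities are handled by maximizing a common slack bounded by 1. We can therefore guess the triple and verify it in polynomial time for each coalition. This places the problem in $\Sigma_2^p$, and in NP for fixed $n$.

*Hardness for a given plan.* Take the newsvendor game with $N=\{1,2\}\cup K$, where $1,2\notin K$, and $(v,c,b)=(1,2,3)$. Retailers 1 and 2 have demands $(1,0)$ and $(0,1)$, and retailer $j\in K$ has demand $\alpha_j$ in both scenarios. For a real number $S\in[0,W]$, consider the split
$$\sigma_1=S+\tfrac12,\qquad\sigma_2=W-S+\tfrac12,\qquad\sigma_j=0\quad\text{for }j\in K.\tag{14}$$
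Condition (11) is invariant under complementation, and it is trivial unless $U$ contains exactly one of retailers 1 and 2. It therefore reduces to
$$|\alpha(J)-S|\ge1\qquad\text{for }J\subseteq K.\tag{15}$$
For integer $S$, this says that $S$ is not a subset sum, which proves coNP-hardness.

*Side constraints.* For the other two reductions we impose linear inequalities $\sum_im_i\sigma_i\le m_0$ on the split. To encode one, give each player two new actions $y_i,y_i'\ge0$ at the root, with unit costs 0 and 1, and add the equation
$$\sum_{i\in U}(m_i\sigma_i+y_i-y_i')=\sum_{i\in U}m_0/n.$$
Suppose some optimal split of the old game satisfies all the side constraints. The optimal splits of the new game are then exactly the optimal splits of the old game that satisfy them. The second-period games do not change, so by Proposition 3 each remaining split has a non-empty strong sequential core exactly when it did before.

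*Hardness for a free plan.* In the game above, impose $\sigma_j\le0$ for $j\in K$ and $L\le\sigma_1-\frac12\le M$. The optimal splits are those in (14) with real $S\in[L,M]$. An integer that is not a subset sum satisfies (15). Conversely, if $S$ satisfies (15), then $\lfloor S\rfloor\in[L,M]$ is not a subset sum. Lemma 11 gives $\Sigma_2^p$-hardness.

*Hardness for two players.* Take two retailers and one product for each $j\in K$. Every product has demands $(3,1)$ and $(1,3)$ and parameters $(v,c,b)=(1,2,3)$. An optimal plan orders four units of each product. Let $\sigma_{1j}\in[0,4]$ be retailer 1's share of product $j$, and impose $\sum_j\alpha_j\sigma_{1j}=2W$. The equal split satisfies this constraint.

As in Proposition 9, non-emptiness is equivalent to $\mathcal C^2\cap\mathcal C^3\ne\varnothing$. The set $\mathcal C^\tau$ consists of the vectors $(y,-y)$ with
$$\sum_j\underline g(d_1^\tau-\sigma_{1j})\le y\le\sum_jg(d_1^\tau-\sigma_{1j}).$$
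The two intervals meet if and only if $\sum_j[g(1-\sigma_{1j})-\underline g(3-\sigma_{1j})]\ge0$. By (12), the $j$th term equals $2\max\{|2-\sigma_{1j}|,1\}-4$. This is at most zero, with equality exactly when $\sigma_{1j}\in\{0,4\}$. A suitable plan thus exists if and only if $W/2$ is a subset sum. For larger fixed $n$, add retailers with no demand whose stock is constrained to be zero. They receive zero in every second-period core and do not affect the argument. □

### 6.2 Newsvendor Games

A third scenario can do the work of the side constraints, so the ordinary newsvendor game is already as hard as the general problem. Given scenario probabilities $p$, the *mean-CVaR* risk measure with weight $\varepsilon$ and tail probability $\gamma$ has risk set
$$\mathcal Q=\{(1-\varepsilon)p+\varepsilon u:\ u\text{ is a probability vector with }u\le p/\gamma\}.$$

**Theorem 13.** *Fix rational $\varepsilon\in(0,1]$ and $\gamma\in(0,1)$. The free-plan problem is $\Sigma_2^p$-complete for single-product newsvendor games with three scenarios, no side constraints, and a common mean-CVaR risk measure with these parameters.*

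*Proof.* Membership follows from Theorem 12. For hardness, take an instance of the problem in Lemma 11 that satisfies (13). Let $N=\{1,2\}\cup K$ and $(v,c,b)=(1,12W,16W)$, with the following probabilities and demands.

| $\tau$ | $2$ | $3$ | $4$ |
|---|---|---|---|
| $p^\tau$ | $(2-\gamma)/4$ | $(2-\gamma)/4$ | $\gamma/2$ |
| $d_1^\tau$ | $3/2$ | $0$ | $M+3/4$ |
| $d_2^\tau$ | $0$ | $3/2$ | $W-L+3/4$ |
| $d_j^\tau$, $j\in K$ | $\alpha_j$ | $\alpha_j$ | $\alpha_j/(8W)$ |

Total demand is $D:=W+3/2$ in scenarios 2 and 3, and $D+M-L+1/8$ in scenario 4.

At $u^*=(\frac14,\frac14,\frac12)$, the only tight inequality in the description of $\mathcal Q$ is the upper bound for scenario 4. Hence $q^*:=(1-\varepsilon)p+\varepsilon u^*$ attains $\rho(X)$ exactly when $X^2=X^3\le X^4$. In particular, $q^*$ attains the risk in (9) for every $y$. It gives scenario 4 probability at most $1/2$. At $y=D$, the convex function (9) therefore has left slope $c-b<0$ and right slope at least $12W-1-8W>0$. The optimal splits are thus those with $\sigma(N)=D$.

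By (1) and Proposition 3, such a split has a non-empty strong sequential core if and only if there exist
$$y\in\mathcal C^2\cap\mathcal C^3\quad\text{and}\quad y'\in\mathcal C^4\quad\text{with}\quad y\le y'.\tag{16}$$

First suppose that an integer $S\in[L,M]$ is not a subset sum. Put $\sigma_1=S+\frac34$, $\sigma_2=W-S+\frac34$, and $\sigma_j=0$ for $j\in K$. Then $\bar e_1=-S$, $\bar e_2=S-W$ and $\bar e_j=\alpha_j$. We claim that $y:=2\bar e$ and $y':=be^4$ satisfy (16).

Clearly $y(N)=0$. Fix $U$ and $\tau\in\{2,3\}$, and put $m:=\bar e(U)$. If $U$ contains both or neither of retailers 1 and 2, then $e^\tau(U)=m$, and $2m\le g(m)$ because $v\le2\le b$. Otherwise $m=\pm(\alpha(J)-S)$ for some $J\subseteq K$, so $|m|\ge1$, and $e^\tau(U)\ge m-\frac34$. If $m\ge1$, then $g(m-\frac34)\ge bm/4\ge2m$. If $m\le-1$, then $g(m-\frac34)=m-\frac34\ge2m$. Hence $y\in\mathcal C^2\cap\mathcal C^3$.

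Next, $e_1^4=M-S$, $e_2^4=S-L$ and $e_j^4=\alpha_j/(8W)$ are all non-negative, so $y'\in\mathcal C^4$. Finally, $y_i\le0\le y_i'$ for $i=1,2$, and $y_j=2\alpha_j=y_j'$ for $j\in K$. This proves the claim.

Conversely, suppose that a split with $\sigma(N)=D$ satisfies (16). Both $g$ and $\underline g$ have the sign of their argument. By (10), for every $U$,
$$e^2(U),\ e^3(U)\text{ and }y(U)\text{ have the same sign}.\tag{17}$$
Since $y(U)\le y'(U)\le g(e^4(U))$, it also follows that
$$e^2(U)>0\quad\Longrightarrow\quad e^4(U)>0.\tag{18}$$

For $i=1,2$, the numbers $e_i^2$ and $e_i^3$ are distinct, and one of them is $-\sigma_i\le0$. By (17), both are negative. Thus $e^2(N\setminus\{i\})>0$, and (18) gives $\sigma(N\setminus\{i\})<d^4(N\setminus\{i\})$. For $i=1$ and $i=2$, these inequalities read
$$\sigma_1>L+\tfrac58\qquad\text{and}\qquad\sigma_1+\sigma(K)<M+\tfrac78.\tag{19}$$
They imply $\sigma(K)<M-L+\frac14$. By (13), we then have $e_j^2=\alpha_j-\sigma_j>0$ for every $j\in K$. Applying (18) to $\{j\}$ gives $\sigma_j<\alpha_j/(8W)$, and therefore $\sigma(K)<\frac18$.

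By (19), some integer $S\in[L,M]$ lies within $\frac12$ of $\sigma_1-\frac34$. Suppose $S=\alpha(J)$ for some $J\subseteq K$, and let $U:=\{1\}\cup J$. Then
$$|\bar e(U)|=\big|S-(\sigma_1-\tfrac34)-\sigma(J)\big|<\tfrac58<\tfrac34=\delta(U).$$
This gives $e^2(U)>0>e^3(U)$, contradicting (17). Hence $S$ is not a subset sum. □

The weight $\varepsilon$ can be arbitrarily small, whereas at $\varepsilon=0$ the answer is always yes. The theorem also shows why Theorem 6 is stated for a fixed plan. Unless NP = coNP, once the plan is free, neither emptiness nor non-emptiness can always be certified by a short proof checkable in polynomial time.

## 7 Conclusions

When each player can continue alone or the risk measures are polyhedral, cooperation on a given plan is possible exactly when the plan is sequentially optimal and satisfies the balancedness inequalities (7). When each player can continue alone, dual prices identify exactly the plans on which cooperation survives replication. Choosing a plan is harder than evaluating one, unless the polynomial hierarchy collapses, because the ownership of stock determines the outside options of every coalition. The same freedom can make beneficial cooperation possible, as Example 10 shows.

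Several questions remain open. Our reductions use large integers, and we do not know whether the newsvendor problem stays hard with polynomially bounded data. We also do not know the complexity of choosing a split with two scenarios and no side constraints. Finally, it would be useful to find plans whose subsidies $\Delta^r$ are provably smaller than the general bound of Corollary 7.
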